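# Random Edge Deletions and Graph Convolution: A Resistance Bound for Every Connected Graph and Every Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let each edge of a connected graph be deleted independently with probability $\epsilon_1$, and let $S$ be the augmented normalized adjacency matrix. We prove that, for every fixed input $X$ and every order $K$, the mean squared change of $S^KX$ is at most $C\frac{\epsilon_1}{1-\epsilon_1}R_K\|X\|_F^2$. Here $C$ is universal and $R_K$ is an effective resistance at scale $K$. It never exceeds $1+\sqrt K$, nor one plus the largest effective resistance between two nodes. No condition is placed on the degrees, the spectral gap or the graph size. For bias-free ReLU graph convolutional networks with fixed weights of spectral norm at most one, the same bound holds up to a factor of at most $1+\log K$. Random insertions add a term proportional to the smaller of the depth and the relaxation time. Examples show that the linear dependence on resistance is optimal. The main tool is a theorem on electrical networks: random deletions nearly preserve every circulation, on average, when the deletion odds times the largest resistance are small.

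**Index Terms**—Graph neural network, probabilistic error model, stability, effective resistance, percolation

## I. INTRODUCTION

A graph convolutional network (GCN) [1] multiplies its features by the same graph shift operator (GSO) in every layer. Its linear version, the simple GCN (SGCN) [2], applies a power of the GSO. A wrong edge therefore acts once per layer, and one would like to know on which graphs, and up to which depth, such errors are harmless.

Wang, Ollila and Vorobyov [3], [4] study this question under the model of [5], in which edges are deleted and inserted independently. They bound the spectral norm of the GSO error and deduce an SGCN bound that grows linearly with the order. In [3] they ask for bounds that use the graph topology, and for an extension from the SGCN to nonlinear networks. Their experiments also show that deletions do little damage.

Most stability bounds pass through the same spectral norm and grow with depth [6]–[9]. On a graph of bounded degree, one deleted edge already changes an entry of the GSO by a constant. Such bounds therefore do not become small on large sparse graphs. The mean square analysis of [10] redraws the errors at every shift, and its constant grows with both size and depth. Spectral sparsification [11] gives relative error bounds, but requires a logarithmic number of retained edges per node.

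In percolation theory, diffusion after random deletions is well understood on lattices [12]. For general infinite graphs, [13] and then [14] showed that suitable transience conditions force an infinite cluster to survive a small deletion rate. Those results concern connectivity, which does not by itself control the output of a filter.

In this paper, we bound the output error directly. Theorem 1 is a quantitative comparison between an arbitrary electrical network and its randomly thinned version. From it we derive sensitivity bounds for the SGCN (Theorem 2) and for bias-free ReLU networks with fixed weights (Theorem 3), on every connected graph. Theorem 4 gives lower bounds.

The proof of Theorem 1 uses the random Schrödinger operator of Sabot, Tarrès and Zeng [15]. Its connection with random forests is due to Bauerschmidt, Crawford, Helmuth and Swan [16], building on [17]. Identities linking moments of this model to effective resistances originate in [18]. We also borrow the idea of weighting a sample by a determinant [19], the tensorization of maximal correlation [20], and the monotonicity of Dirichlet energy along a GCN [21].

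**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, $\circ$ for the entrywise product, and $\preceq$ for the semidefinite order. A hat marks a perturbed quantity. The symbols $C,C_0,c_0$ denote positive universal constants, and $C$ may change from line to line.

## II. PRELIMINARIES

Throughout, $G$ is a connected, undirected, unweighted simple graph with $N\ge2$ nodes and adjacency matrix $A$. Put $\tilde A=A+I$. Let $d_v$ be its row sums, $D=\operatorname{diag}(d_v)$, $\operatorname{vol}=\sum_vd_v$, and $L_\pm=D\pm\tilde A$. Thus $L_-$ is the Laplacian of $G$.

### A. Graph Neural Network

The GSO is $S=D^{-1/2}\tilde AD^{-1/2}$. An SGCN of order $K$ applies a softmax to $S^KXH$. A ReLU GCN of depth $K$ computes

$$X_0=X,\qquad X_k=\sigma(SX_{k-1}H_k),\quad k=1,\dots,K,\tag{1}$$

where $\sigma(x)=\max\{x,0\}$ acts entrywise. The widths are arbitrary.

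### B. Probabilistic Graph Error Model

As in [3], [5],

$$\hat A=A-\Delta_{\epsilon_1}\circ A+\Delta_{\epsilon_2}\circ(1_{N\times N}-A),\tag{2}$$

where $\Delta_{\epsilon_1},\Delta_{\epsilon_2}$ are independent Erdős–Rényi adjacency matrices and $\epsilon_1<1$. The graph is drawn once, and $\hat S$ is normalized with the perturbed degrees. We write

$$p=1-\epsilon_1,\qquad \alpha=\frac{\epsilon_1}{p},\qquad \eta=\frac{N\epsilon_2}{p\,d_{\min}}.$$

### C. Resistance at a Given Scale

Let $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$ be the eigenvalues of $S$, with orthonormal eigenvectors $\phi_i$. Put $\lambda_*=\max_{i\ge2}|\lambda_i|$. The relaxation time is $\tau=\lceil(1-\lambda_*^2)^{-1}\rceil$, and $K_*=\min\{K,\tau\}$.

For $t\ge1$, define

$$r_t(v)=\big[(L_-+D/t)^{-1}\big]_{vv}-\frac t{\operatorname{vol}}=\frac1{d_v}\sum_{i\ge2}\frac{\phi_i(v)^2}{1-\lambda_i+1/t},\tag{3}$$

$$R_t=\nu+\max_vr_t(v),\qquad \nu=2/\lambda_{\min}(L_+).$$

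The number $d_vr_t(v)$ counts the expected visits to $v$, in excess of the stationary rate, of a random walk started at $v$ and run for about $t$ steps. Since $L_+\succeq2I$ has diagonal entries $d_v+1$, we have $1/d_{\min}\le\nu\le1$.

**Proposition 1.** *Let $R_{\max}$ be the largest effective resistance between two nodes of $G$.*

*(a) $R_t$ is nondecreasing and $R_t/t$ is nonincreasing.*

*(b) $r_t(v)\le\min\{\sqrt t,R_{\max}\}$.*

*(c) If $t\le\tau$, then $[(L_-+D/t)^{-1}]_{vv}\le4R_t$ for all $v$.*

**Proof.** See Appendix A.

## III. MAIN RESULTS

A *network* is a finite connected loopless multigraph with oriented edges and conductances $c_e>0$. For $e=(u,v)$, put $\nabla_es=s_u-s_v$. An edge vector $a$ is a *circulation* if $\sum_ec_ea_e\nabla_es=0$ for all $s$. For weights $w\ge0$, let

$$\Phi_a(w)=\min_s\sum_ew_e(a_e-\nabla_es)^2.$$

This is the squared $w$-norm of the projection of $a$ onto the circulations of $w$. It is nondecreasing and homogeneous of degree one in $w$. For a circulation, $\Phi_a(c)=\sum_ec_ea_e^2$.

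**Theorem 1.** *Fix a vertex $\partial$ of a network, and let $\rho$ be the largest effective resistance between $\partial$ and another vertex. Partition the edges into bundles $B$ that survive independently with probabilities $p_B>0$. For $e\in B$, let $\hat c_e=c_e/p_B$ if $B$ survives, and $\hat c_e=0$ otherwise. Then every fixed circulation $a$ satisfies*

$$\mathbb E\,\Phi_a(\hat c)\ge(1-3\kappa)\,\Phi_a(c),\qquad \kappa=\max_B\frac{1-p_B}{p_B}\Big[\prod_{e\in B}(1+20\rho c_e)-1\Big].\tag{4}$$

**Proof.** See Appendix B.

Suppose that the conductances are one and that single edges survive with probability $p$. Theorem 1 then says that a unit circulation, projected onto the cycle space of the surviving graph, keeps expected squared norm at least $p-60(1-p)\rho$. The surviving graph may have many components, and the number of vertices plays no role.

**Corollary 1.** *Let $\epsilon_2=0$, let $B$ be diagonal and positive definite, and let $\rho=\max_v[(B+L_-)^{-1}]_{vv}$. Then*

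$$0\preceq\mathbb E(B+\hat L_-/p)^{-1}-(B+L_-)^{-1}\preceq60\alpha\rho\,\big[B^{-1}-(B+L_-)^{-1}\big].$$

**Proof.** See Appendix B.

### A. Case 1: The SGCN

**Theorem 2.** *For every connected graph, every $K\ge1$ and every fixed $X$, under model (2),*

$$\mathbb E\|\hat S^KX-S^KX\|_F^2\le C\,(\alpha R_K+\eta K_*)\,\|X\|_F^2.\tag{5}$$

**Proof.** See Appendices C and D.

By Proposition 1, the deletion term is at most $C\alpha(\nu+R_{\max})\|X\|_F^2$ at every order. Bounded resistance thus gives stability under deletions uniformly in size and depth, even when $\tau$ is arbitrarily large.

The softmax is 1-Lipschitz, so (5) also controls the SGCN output, simultaneously for all $H$ with $\|H\|\le1$. By convexity, the depth-free bound extends to all mixtures of powers of $S$, including PageRank and heat kernel filters.

### B. Case 2: The ReLU GCN

**Theorem 3.** *For every connected graph and every network (1) whose input and weights are fixed independently of the errors, under model (2),*

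$$\mathbb E\|\hat X_K-X_K\|_F^2\le C\Big(\alpha\sum_{k=1}^{K_*}\frac{R_k}k+\eta K_*\Big)\|X\|_F^2\prod_{k=1}^K\|H_k\|^2.\tag{6}$$

**Proof.** See Appendices C and E.

The sum in (6) is at most $(1+\log K_*)R_K$, and also at most $C\sqrt{K_*}$. The nonlinearity therefore costs at most one logarithm relative to (5), whatever the widths.

## IV. EXAMPLES AND TIGHTNESS

### A. The Role of the Topology

The table gives upper bounds, up to universal constants, on the coefficients of $\alpha$ in (5) and (6). They follow from Proposition 1 and (3), using the Fourier basis for the tori.

| Graph | SGCN | ReLU GCN |
|---|---|---|
| Any connected graph | $\sqrt K$ | $\sqrt K$ |
| Torus $\mathbb Z_n^2$ | $\log(2K)$ | $\log^2(2K)$ |
| Torus $\mathbb Z_n^3$ | $1$ | $\log(2K)$ |
| $1-\lambda_*\ge\gamma$ | $1/(\gamma d_{\min})$ | $\log(2/\gamma)/(\gamma d_{\min})$ |

The deletion probability need not be small. On a regular graph with $d_v=d$ and $R_K=O(1/d)$, the deletion term in (5) is $O(1/(pd))\|X\|_F^2$. A large constant number of surviving edges per node is then enough, with no factor $\log N$.

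### B. Lower Bounds

**Theorem 4.** *Let $\epsilon_2=0$. In each case below, a nonnegative unit vector $x$ satisfies the stated bound.*

*(a) If $G$ has a pendant path of $2r$ nodes, $N\ge C_0r$ and $K\ge C_0r^2$, then $\mathbb E\|\hat S^Kx-S^Kx\|^2\ge c_0\min\{1,\epsilon_1r\}$.*

*(b) If $d_v=d$ for all $v$, $pd\ge C_0$ and $K$ is odd, then $\mathbb E\|\hat S^Kx-S^Kx\|^2\ge c_0\alpha/d$.*

**Proof.** See Appendix F.

Attaching the path to a three-dimensional torus gives $R_K\le Cr$, so part (a) matches (5) whenever $\epsilon_1r\le1/2$. Part (b) matches (5) on the regular graphs with $R_K=O(1/d)$. Linear dependence on resistance is therefore necessary for both large and small resistances.

Since $x\ge0$, the lower bounds also hold for ReLU networks with identity weights. They match (6) on paths with $N\asymp r$ and on regular graphs with $1-\lambda_*$ bounded below.

## V. CONCLUSION AND DISCUSSION

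We bounded the mean square sensitivity of the SGCN to random deletions by the deletion odds times an effective resistance, on every connected graph and at every order. We extended the bound to ReLU networks at the cost of at most a logarithm.

We do not know whether this logarithm is necessary. We also do not claim that (5) is attained on every graph, or that the insertion term is optimal. Biases, retraining of hidden layers on the perturbed graph, and directed graphs are not covered.

## APPENDIX A: PROOF OF PROPOSITION 1

Part (a) follows from (3).

For (b), note that $r_t(v)$ is the maximum of $f_v^2/f^T(L_-+D/t)f$ over nonzero $f$ with $\sum_ud_uf_u=0$. We may take $f_v>0$. Then some node $u$ has $f_u\le0$, so $f_v^2\le(f_v-f_u)^2\le R_{\max}f^TL_-f$. Telescoping $\sigma(f)^2$ along a simple path from $v$ to $u$ also gives

$$f_v^2\le2(f^TL_-f)^{1/2}\|f\|\le\sqrt t\,f^T(L_-+D/t)f.$$

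For (c), it suffices to show $t/\operatorname{vol}\le3R_t$. Since $t\le\tau$, either $t\le2/(1-\lambda_2)$ or $t\le2/(1+\lambda_N)$. In the first case,

$$R_t\operatorname{vol}\ge\sum_vd_vr_t(v)\ge(1-\lambda_2+1/t)^{-1}\ge t/3.$$

In the second, $L_+\succeq(2/\nu)I\succeq2D/(\nu\operatorname{vol})$ gives $t\le\nu\operatorname{vol}$. ∎

## APPENDIX B: PROOFS OF THEOREM 1 AND COROLLARY 1

Steps 1–5 prove a constant-factor bound at one particular survival rate. Step 6 turns it into (4).

For an edge set $F$, put $w^F=\prod_{e\in F}w_e$. For a cycle $O$, possibly formed by two parallel edges, let $a(O)$ be the signed sum of $a$ around it. We also write $O$ for its vertex set. The matrix $M[U]$ is $M$ with the rows and columns in $U$ removed, and $L_w$ is the Laplacian with weights $w$.

**Step 1: Forest polynomials.** Let $T(w)$ and $Z(w)$ be the total weights of spanning trees and spanning forests. Let $Z_U(w)$ be the total weight of spanning forests in which no tree contains two vertices of $U$. Put

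$$Y(w)=\sum_Ow^Oa(O)^2Z_O(w).$$

This is the sum of $w^Fa(O)^2$ over edge sets $F$ containing exactly one cycle $O$. Both $Y$ and $Z$ are affine in each $w_e$.

The $w$-weighted Gram determinant of the vectors $\nabla1_{\{v\}}$, $v\ne\partial$, together with $a$, equals $T(w)\Phi_a(w)$. Expand it by Cauchy–Binet. Only connected spanning edge sets with one cycle $O$ contribute, and their minors are $\pm a(O)$. With the matrix-forest theorem, this gives

$$T(w)\Phi_a(w)=\sum_Ow^Oa(O)^2\det L_w[O].\tag{7}$$

Group the terms of $Y$ and $Z$ by their partition into connected components, and apply (7) within each part $U$. A partition contributes $\prod_UT(w|_U)$ to $Z$, and that amount times $\sum_U\Phi_a(w|_U)$ to $Y$. Since $\sum_U\Phi_a(w|_U)\le\Phi_a(w)$,

$$Y(w)\le Z(w)\Phi_a(w)\qquad\text{for all }w\ge0.\tag{8}$$

**Step 2: A random matrix that counts forests.** Set $W_e=10\rho c_e$. Let $W_{uv}$ be the total weight between $u$ and $v$, and put $M=\operatorname{diag}(h)-(W_{uv})$.

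We use the following result [15, Theorem 1 and Proposition 1], written with $h=2\beta$. There is a probability density on $h$ proportional to $1_{\{M\succ0\}}e^{-\sum_vh_v/2}(\det M)^{-1/2}$, and for $s\ge0$,

$$\mathbb Ee^{-\sum_vs_vh_v/2}=\prod_v(1+s_v)^{-1/2}\exp\Big(-\sum_{\{u,v\}}W_{uv}\big(\sqrt{(1+s_u)(1+s_v)}-1\big)\Big).$$

Hence all moments are finite, $\mathbb Eh_v=1+\sum_uW_{uv}$, and $\operatorname{Cov}(h_u,h_v)=-W_{uv}$ for $u\ne v$. Joint cumulants of three or more distinct coordinates vanish. A determinant is affine in each diagonal entry, so

$$\mathbb E\det M[U]=\sum_F(-1)^{|F|}W^F\det(I+L_W)[U\cup V(F)],$$

where $F$ ranges over matchings that avoid $U$, and $V(F)$ is the set of their endpoints.

Expand each determinant by the matrix-forest theorem and add the edges of $F$. We obtain the forests counted by $Z_U$, in which every tree disjoint from $U$ has either a marked vertex, with sign $+$, or a marked edge, with sign $-$. A tree has one more vertex than it has edges. Therefore

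$$\mathbb E\det M[U]=Z_U(W),\qquad\text{and in particular}\qquad\mathbb E\det M[\partial]=Z(W).\tag{9}$$

Let $\mathbb E'$ denote expectation after weighting by $\det M[\partial]/Z(W)$.

**Step 3: A negative moment.** Define $\psi$ by $\psi_\partial=1$ and $(M\psi)_v=0$ for $v\ne\partial$. The matrix $M[\partial]$ is positive definite with nonpositive off-diagonal entries, so its inverse is nonnegative and $\psi\ge0$. Also $h_u\psi_u\ge W_{uv}\psi_v$ for $u\ne\partial$. Following a path to $\partial$ shows that $\psi_u>0$ and that $1/\psi_u$ is bounded by a polynomial in $h$. Thus $m=\max_v\mathbb E'\psi_v^{-2}$ is finite.

Put $w^\psi_e=W_e\psi_u\psi_v$ for $e=(u,v)$. Obtain $M_0$ from $M$ by subtracting $\psi^TM\psi>0$ from the entry at $(\partial,\partial)$. Then $M_0\psi=0$, so

$$L_{w^\psi}=\operatorname{diag}(\psi)M_0\operatorname{diag}(\psi),\qquad0\preceq M_0\preceq M.\tag{10}$$

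Fix $o\ne\partial$ and condition on $h$ outside $\{o,\partial\}$. Write the Schur complement of $M$ onto $\{o,\partial\}$ as

$$\begin{pmatrix}x&-b\\-b&y+b^2/x\end{pmatrix},\qquad x,y>0.$$

The conditioning fixes $b$, and $(h_o,h_\partial)\mapsto(x,y)$ has Jacobian one. Moreover, $\det M\propto xy$ and $\det M[\partial]\propto x$. Under $\mathbb E'$, the conditional density of $x$ is therefore proportional to $x^{1/2}e^{-(x+b^2/x)/2}$. Integrating the derivative of $x^{5/2}e^{-(x+b^2/x)/2}$ shows that $x^2-b^2-5x$ has conditional mean zero.

Now $\psi_o=b/x$ and $[M[\partial]^{-1}]_{oo}=1/x$. By (10), the effective resistance $r^\psi(o)$ between $o$ and $\partial$ under the weights $w^\psi$ equals $x/b^2$. Hence

$$\mathbb E'\psi_o^{-2}=1+5\,\mathbb E'r^\psi(o).$$

Let $i$ be the unit current from $o$ to $\partial$ under the deterministic weights $W$. Its energy is at most $1/10$. Thomson's principle and Cauchy–Schwarz give

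$$\mathbb E'r^\psi(o)\le\sum_{e=(u,v)}\frac{i_e^2}{W_e}\,\mathbb E'\frac1{\psi_u\psi_v}\le\frac m{10}.$$

Thus $m\le1+m/2$, that is, $m\le2$.

**Step 4: A converse to (8) at the weights $W$.** Apply (7) to $w^\psi$. By (10), the factor $\prod_v\psi_v^2$ cancels, leaving

$$\det M[\partial]\,\Phi_a(w^\psi)=\sum_OW^Oa(O)^2\det M_0[O]\le\sum_OW^Oa(O)^2\det M[O].$$

By (9), $\mathbb E'\Phi_a(w^\psi)\le Y(W)/Z(W)$.

Since $a$ is a circulation, $\Phi_a(W)=\sum_eW_ea_e(a_e-\nabla_es)$ for every $s$. Choose the minimizer for $w^\psi$ and apply Cauchy–Schwarz:

$$\Phi_a(W)^2\le\mathbb E'\Phi_a(w^\psi)\cdot\mathbb E'\sum_{e=(u,v)}\frac{W_ea_e^2}{\psi_u\psi_v}\le2\Phi_a(W)\,\mathbb E'\Phi_a(w^\psi).$$

Consequently,

$$Y(W)/Z(W)\ge\tfrac12\Phi_a(W).\tag{11}$$

**Step 5: Independent edges.** Put $q_e=2W_e/(1+2W_e)$. Let $\zeta_e$ be independent Bernoulli variables with means $q_e/2$, and set $w_e=(1+2W_e)\zeta_e$. Then $\mathbb Ew=W$, so $\mathbb EZ(w)=Z(W)$ and $\mathbb EY(w)=Y(W)$.

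Weight the law of $\zeta$ by $Z(w)/Z(W)$. By (8) and (11), the weighted mean of $\Phi_a(w)$ is at least $\Phi_a(W)/2$.

Removing an edge from a forest leaves a forest. Hence changing $\zeta_e$ from $0$ to $1$ multiplies $Z(w)$ by at most $2+2W_e$. Under the weighted law, the odds of $\zeta_e=1$ given all other coordinates are therefore at most

$$\frac{W_e}{1+W_e}(2+2W_e)=\frac{q_e}{1-q_e}.$$

Revealing the edges one at a time couples $\zeta$ below independent Bernoulli variables $\omega_e$ with means $q_e$. Since $1+2W_e=2W_e/q_e$, monotonicity and homogeneity give

$$\mathbb E\,\Phi_a(c\,\omega/q)\ge\tfrac14\Phi_a(c)\qquad\text{for every circulation }a.\tag{12}$$

**Step 6: Removing the bias and averaging.** Equip the circulations with the inner product $\langle a,a'\rangle_c=\sum_ec_ea_ea'_e$. Let $s$ attain $\Phi_a(c\omega/q)$, and put $(\mathcal Ra)_e=(\omega_e/q_e)(a_e-\nabla_es)$. The normal equations show that $\mathcal Ra$ is a circulation, depends linearly on $a$, and satisfies $\langle a,\mathcal Ra\rangle_c=\Phi_a(c\omega/q)$.

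By (12), $\mathbb E\mathcal R$ is invertible on circulations, and its inverse has norm at most $4$. Put $a'=(\mathbb E\mathcal R)^{-1}a$. Write $(\mathcal Ra')_e=\omega_eg_e/q_e$, where $g_e$ does not depend on $\omega_e$. Then

$$\mathbb Eg_e=a_e,\qquad\sum_ec_e\mathbb Eg_e^2=\langle a',a\rangle_c\le4\Phi_a(c).\tag{13}$$

We may assume $\kappa\le1$. Let $\Omega_B=\max_{e\in B}\omega_e$, whose odds are $o_B=\prod_{e\in B}(1+20\rho c_e)-1$. Since $\kappa\le1$, we have $\mathbb E\Omega_B\le p_B$. We can thus realize the survival indicator $\xi_B$ as the maximum of $\Omega_B$ and an independent Bernoulli variable.

The squared correlation of $\xi_B$ and $\Omega_B$ is $o_B(1-p_B)/p_B\le\kappa$, read as zero if $p_B=1$. For any function $g$ of $\omega$, expand $\mathbb E[g\mid\Omega]$ in products of the standardized $\Omega_B$. Conditioning on $\xi$ multiplies each coefficient by the corresponding product of correlations. Hence $\operatorname{Var}\mathbb E[g\mid\xi]\le\kappa\operatorname{Var}g$.

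For $e\in B$, put $\tilde g_e=\mathbb E[g_e\mid(\xi_{B'})_{B'\ne B}]$, so that $\operatorname{Var}\tilde g_e\le\kappa\operatorname{Var}g_e$. Since $(\mathcal Ra')_e=0$ when $\xi_B=0$,

$$\mathbb E[(\mathcal Ra')_e\mid\xi]=\xi_B\tilde g_e/p_B.$$

An average of circulations is a circulation, so $\tilde g$ is a circulation for $\hat c$. Therefore

$$\Phi_a(\hat c)\ge\sum_e\hat c_ea_e^2-\sum_e\hat c_e(a_e-\tilde g_e)^2.$$

The first sum has mean $\Phi_a(c)$. As $\tilde g_e$ is independent of $\hat c_e$, the second has mean $\sum_ec_e\operatorname{Var}\tilde g_e$, which is at most $3\kappa\Phi_a(c)$ by (13). This proves (4). ∎

We will use (4) in the following form. Let $\hat b$ be the net outflow of $(\hat c_ea_e)$ at the vertices other than $\partial$, and suppose that $\hat M=L_{\hat c}[\partial]$ is invertible. Then $\Phi_a(\hat c)=\sum_e\hat c_ea_e^2-\hat b^T\hat M^{-1}\hat b$, so

$$\mathbb E\,\hat b^T\hat M^{-1}\hat b\le3\kappa\,\Phi_a(c).\tag{14}$$

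*Proof of Corollary 1.* Join each node $v$ to a new vertex $\partial$ by an edge of conductance $B_{vv}$ that always survives. Then $\kappa=20\alpha\rho$. Given $f$, take $a=\nabla f$ on $G$ and $a_{(v,\partial)}=-(B^{-1}L_-f)_v$, which is a circulation.

With $M=B+L_-$ we have $\hat b=(\hat M-M)f$ and $\mathbb E\hat M=M$. Hence

$$\mathbb E\,\hat b^T\hat M^{-1}\hat b=f^TM(\mathbb E\hat M^{-1}-M^{-1})Mf,\qquad\Phi_a(c)=f^TM(B^{-1}-M^{-1})Mf.$$

The first quantity is nonnegative, and (14) gives the upper bound. ∎

## APPENDIX C: ONE AND TWO PROPAGATION STEPS

Put $P=D^{-1}\tilde A$, $\Lambda=I-P^2$, $E=\hat P-P$, $E_2=\hat P^2-P^2$, and $\kappa_t=\alpha R_t+\eta$. For deterministic feature matrices $f$ and random ones $y$, use the Hilbert norms

$$\|f\|_D^2=\operatorname{tr}(f^TDf),\qquad\|y\|_*^2=\mathbb E\operatorname{tr}(y^T\hat Dy)/p.$$

The operators $P$ and $\hat P$ are self-adjoint contractions for these respective norms. Let $\bar f$ be the $D$-orthogonal projection of $f$ onto constant signals, and define

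$$\mathcal D(f)=\langle f,\Lambda f\rangle_D,\qquad\mathcal V(f)=\|f-\bar f\|_D^2,$$

$$\theta_t(f)^2=\kappa_t\big(\mathcal D(f)+t\|\Lambda f\|_D^2\big)+\eta\,\mathcal V(f).$$

The degree $\hat d_v$ dominates $1+\operatorname{Bin}(d_v-1,p)$, so $\mathbb E(1/\hat d_v)\le1/(pd_v)$. Expanding the square gives

$$\mathbb E\frac{(\hat d_v/p-d_v)^2}{\hat d_v/p}\le\alpha+\frac{N\epsilon_2}p\le\kappa_1d_v.\tag{15}$$

**Lemma 1.** *For $1\le t\le\tau$, deterministic $f$ and random $y$,*

$$|\langle y,E_2f\rangle_*|\le C\theta_t(f)\big(\langle y,\hat\Lambda y\rangle_*+\|y\|_*^2/t\big)^{1/2},\tag{16}$$

$$\|Ef\|_*+\|E_2f\|_*\le C\theta_1(f).\tag{17}$$

*Proof.* We claim that, for either sign and with $g=(I\pm P)f$,

$$\big\|(I\pm\hat P+I/t)^{-1/2}Ef\big\|_*^2\le C\kappa_t\big(\langle f,g\rangle_D+t\|g\|_D^2\big)+C\eta\,\mathcal V(f).\tag{18}$$

Assume this for now. We have the identity

$$2E_2=(I+\hat P)E(I+P)-(I-\hat P)E(I-P).$$

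Apply (18) to $(I\mp P)f$ and pair it with $(I\mp\hat P)y$. Since $(1\pm\lambda)(1\mp\lambda)^2\le2(1-\lambda^2)$ on $[-1,1]$, we get (16). For (17), take $t=1$, split $2f=(I+P)f+(I-P)f$ in (18), and put $y=E_2f$ in (16).

To prove (18), it suffices to treat one column. We may assume $\bar f=0$, because $E$ annihilates constants and centering does not increase the right side. The left side equals $\mathbb E\,b^T\Gamma^{-1}b$, where

$$b=(\hat L_\pm f-\hat Dg)/p,\qquad\Gamma=(\hat L_\pm+\hat D/t)/p.$$

We split $b$ into a few terms, and call $\mathbb E\,u^T\Gamma^{-1}u$ the cost of a term $u$. One prime refers to the surviving edges with the self-loops, and two primes to the inserted edges.

*Insertions.* The term $L''_\pm f/p$ costs at most $\mathbb Ef^TL''_\pm f/p\le2\eta\mathcal V(f)$. The term $D''g/p$ costs at most $t\,\mathbb Eg^TD''g/p\le\eta t\|g\|_D^2$.

*Deletions, minus sign.* Add a vertex $\partial$ to $G$. Bundle each edge $uv$ with two new edges $(u,\partial)$ and $(v,\partial)$ of conductance $1/t$. Give each node one further edge to $\partial$, of conductance $1/t$, that always survives.

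The Laplacian with $\partial$ removed is $L_-+D/t$. So $\rho\le t$, and $\rho\le4R_t$ by Proposition 1(c). As $\rho/t\le\min\{1,\rho\}$,

$$\kappa=\alpha\big[(1+20\rho)(1+20\rho/t)^2-1\big]\le C\alpha R_t.$$

Take $a=\nabla f$ on $G$ and $a=-tg_v$ on each edge $(v,\partial)$. This is a circulation with $\Phi_a(c)=\langle f,g\rangle_D+t\|g\|_D^2$. In the notation of (14),

$$\hat M\preceq\Gamma,\qquad(L'_-f-D'g)/p=\hat b-\alpha g.$$

The cost of $\hat b$ is bounded by (14). Since $\Gamma\succeq I/(pt)$, the term $\alpha g$ costs at most $\alpha^2pt\|g\|^2\le\alpha\nu t\|g\|_D^2$.

*Deletions, plus sign.* Now put $M=L_+$ and $\hat M=L'_+/p$. Since $Mf=Dg$,

$$(L'_+f-D'g)/p=(\hat M-M)f-(D'/p-D)g.$$

By (15) without insertions, the last term costs at most $\alpha\nu t\|g\|_D^2$.

Write $M=2I+\sum_eu_eu_e^T$, where $u_e$ is the indicator vector of the endpoints of $e$. Let $\hat M_e$ be $\hat M$ with $e$ omitted, and put $r_e=u_e^T\hat M_e^{-1}u_e/p$. Then $r_e\le1$, because $\hat M_e\succeq2I/p$.

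Fix $x$ and let $z=\hat M^{-1}x$. By the Sherman–Morrison formula, $u_e^Tz$ equals some $j_e$ if $e$ survives and $(1+r_e)j_e$ otherwise, where $(j_e,r_e)$ is independent of the state of $e$. Thus

$$(\mathbb Eu_e^Tz)^2=\big(\mathbb E[(1+\epsilon_1r_e)j_e]\big)^2\le\beta\,\mathbb Ej_e^2,\qquad\beta=1+3\epsilon_1\max_e\mathbb Er_e\le4.$$

Summing over the edges and applying Jensen's inequality to the term $2I$ gives

$$(\mathbb Ez)^TM(\mathbb Ez)\le\beta\,\mathbb Ez^T\hat Mz=\beta\,x^T\mathbb Ez.$$

By Cauchy–Schwarz, $\mathbb E\hat M^{-1}\preceq\beta M^{-1}$. Also $r_e\le2u_e^T\hat M^{-1}u_e/p$, so $\mathbb Er_e\le8\nu/p$ and $\beta\le1+24\alpha\nu$.

Finally, $\mathbb E\hat M=M+2\alpha I\preceq(1+\alpha\nu)M$. The cost of $(\hat M-M)f$ is therefore at most

$$f^T\big(\mathbb E\hat M-2M+M\,\mathbb E\hat M^{-1}M\big)f\le25\alpha\nu\,\langle f,g\rangle_D.$$

This proves (18). ∎

In Appendices D and E we normalize $\|X\|_F=1$. Let $X_k$ denote the features after $k$ steps, and put

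$$f_k=D^{-1/2}X_k,\qquad\hat f_k=(\hat D/p)^{-1/2}\hat X_k,\qquad z_k=\hat f_k-f_k.$$

In these variables, $S$ and $\hat S$ act as $P$ and $\hat P$, and $\sigma$ is unchanged. If $\|X_K\|_F\le1$, then (15) and $(\sqrt x-\sqrt y)^2\le(x-y)^2/x$ give

$$\|z_0\|_*\le\sqrt{\kappa_1},\qquad\big(\mathbb E\|\hat X_K-X_K\|_F^2\big)^{1/2}\le\|z_K\|_*+\sqrt{\kappa_1}.\tag{19}$$

## APPENDIX D: PROOF OF THEOREM 2

For a random matrix $U$, let $[\![U]\!]=\sup_{\|f\|_D\le1}\|Uf\|_*$. By (19), it suffices to bound $[\![\hat P^K-P^K]\!]$. We pass from resolvents to powers, as in semigroup theory [22, Ch. IX].

By (17) and telescoping, up to three extra steps cost at most $C\sqrt{\kappa_1}$. So assume $K=4n$ with $n\ge1$. Put $t=\min\{n,\tau\}$ and $J=(I+n\Lambda)^{-1}$.

The nonzero eigenvalues of $\Lambda$ are at least $1/\tau$. Hence, for $\|f\|_D\le1$,

$$\theta_t(Jf)^2\le2t(\kappa_t+\eta t)/n^2.$$

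Also $\langle\hat Jy,\hat\Lambda\hat Jy\rangle_*+\|\hat Jy\|_*^2/t\le2\|y\|_*^2/t$. Since $\hat J-J=n\hat JE_2J$, (16) gives

$$\delta:=[\![\hat J-J]\!]\le C\sqrt{\kappa_t+\eta t}.$$

Let $T=P^2$ and $U=\hat T^n-T^n$. Telescoping gives

$$\hat JUJ=\frac1n\sum_{i=0}^{n-1}\hat T^{n-1-i}(\hat J-J)T^i,$$

so $[\![\hat JUJ]\!]\le\delta$. The identities

$$UJ^2=\hat T^n(J-\hat J)J+\hat JUJ+(\hat J-J)T^nJ,$$

$$\hat J^2U=\hat J\hat T^n(\hat J-J)+\hat JUJ+\hat J(J-\hat J)T^n$$

then show that $[\![UJ^2]\!]$ and $[\![\hat J^2U]\!]$ are at most $3\delta$.

Finally, $\hat P^{4n}-P^{4n}=\hat T^nU+UT^n$. Both $\hat T^n\hat J^{-2}$ and $J^{-2}T^n$ have norm at most $\sup_{x\ge0}(1+x)^2e^{-x}<2$ in their respective spaces. Hence $[\![\hat P^K-P^K]\!]\le12\delta$, and (5) follows from $t\le K_*$. ∎

## APPENDIX E: PROOF OF THEOREM 3

By positive homogeneity, assume $\|H_k\|=1$. Let $\Theta$ be the bracket in (6). Proposition 1(a) gives $\kappa_{K_*}\le\Theta$.

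Write $Pf_{k-1}H_k=f_k-m_k$, where $m_k\ge0$ is the negative part. Put $t_k=\min\{k,\tau\}$ and $w_k=e^{k/(2\tau)}$.

**The unperturbed network.** Both $\mathcal D$ and $\mathcal V$ are nonnegative combinations of squared distances between rows. For real $x,y$,

$$(\sigma(x)-\sigma(y))^2+(\sigma(-x)-\sigma(-y))^2\le(x-y)^2.$$

Moreover, $\mathcal V(Pf)=\mathcal V(f)-\mathcal D(f)\le(1-1/\tau)\mathcal V(f)$ and $\mathcal D(Pf)=\mathcal D(f)-\|\Lambda f\|_D^2$. With $\mathcal V_k=\mathcal V(f_k)$ and $\mathcal D_k=\mathcal D(f_k)$, it follows that $\mathcal V_k\le e^{-k/\tau}$ and

$$\mathcal D_{k-1}+\mathcal V(m_k)\le\mathcal V_{k-1}-\mathcal V_k,\qquad\|\Lambda f_{k-1}\|_D^2+\mathcal D(m_k)\le\mathcal D_{k-1}-\mathcal D_k.$$

Summation by parts gives $\sum_kw_k(\mathcal V_{k-1}-\mathcal V_k)\le C$. Since $t_kw_k-t_{k-1}w_{k-1}\le2w_k$, it also gives

$$\sum_kt_kw_k(\mathcal D_{k-1}-\mathcal D_k)\le2\sum_kw_k\mathcal D_{k-1}\le C.$$

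Therefore

$$\sum_{k=1}^{K-1}w_kb_k\le C,\qquad b_k:=\mathcal D_k+t_k\|\Lambda f_k\|_D^2+t_k\mathcal D(m_k)+\mathcal V(m_k).\tag{20}$$

**Comparing the two networks.** To allow for eigenvalues near $-1$, we track the error together with its propagated version. Define

$$Q(\hat f,f)=\|\hat f-f\|_*^2+\|\hat P\hat f-Pf\|_*^2,\qquad V_k=Q(\hat P\hat f_k,Pf_k).$$

Then $\|z_{k+1}\|_*^2\le V_k$. By (17) and (19), $V_0\le C\kappa_1$.

Fix $1\le k<K$ and drop the index. Put $n=\hat m-m$ and $u=\hat Pn+Em$. Positive and negative parts have disjoint supports, so $\langle z,n\rangle_*\le0$. Also $Q(\hat f-\hat m,f-m)\le V_{k-1}$, because $\|H_k\|=1$. Expanding the squares,

$$\begin{aligned}Q(\hat f,f)-V_{k-1}&\le2\langle z,n\rangle_*-\|n\|_*^2+2\langle\hat Pz+Ef,u\rangle_*-\|u\|_*^2\\&\le4\langle z,n\rangle_*-2\langle\hat\Lambda z,n\rangle_*-\|n\|_*^2+\|Ef\|_*^2+2\|z\|_*\|Em\|_*\\&\le\|\hat\Lambda z\|_*^2+\|Ef\|_*^2+2\|z\|_*\|Em\|_*.\end{aligned}$$

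With $y=\hat P^2z$, we have $V_k-Q(\hat f,f)=\|y+E_2f\|_*^2-\|z\|_*^2$. Since $z=y+\hat\Lambda z$ and $0\preceq\hat P^2\preceq I$ for the $*$ inner product,

$$\|y\|_*^2+\|\hat\Lambda z\|_*^2-\|z\|_*^2=-2\langle y,\hat\Lambda z\rangle_*\le-2\langle y,\hat\Lambda y\rangle_*.$$

Add these estimates and apply Lemma 1 with $t=t_k$. The negative term absorbs the part of $2\langle y,E_2f\rangle_*$ that involves $\hat\Lambda$. Writing $\vartheta_k=\theta_{t_k}(f_k)$, we obtain

$$V_k-V_{k-1}\le C\vartheta_k^2+C\|z_k\|_*\big(\vartheta_k/\sqrt{t_k}+\theta_1(m_k)\big).\tag{21}$$

**Summation.** By definition,

$$\vartheta_k^2\le\kappa_{t_k}b_k+\eta e^{-k/\tau},\qquad\theta_1(m_k)^2\le(\kappa_{t_k}/t_k+\eta)b_k.$$

Hence $\sum_{k<K}\vartheta_k^2\le C\Theta$. By Cauchy–Schwarz and (20),

$$\sum_{k<K}\Big(\frac{\vartheta_k}{\sqrt{t_k}}+\theta_1(m_k)\Big)\le C\Big(\sum_{k<K}\frac{\kappa_{t_k}/t_k+\eta}{w_k}\Big)^{1/2}+\sum_{k<K}\frac{\sqrt{\eta/t_k}}{w_k}\le C\sqrt\Theta.$$

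In the last step, the terms with $k>\tau$ form geometric series.

Let $e=\max_{1\le k\le K}\|z_k\|_*$. Summing (21) gives $e^2\le C\Theta+Ce\sqrt\Theta$, so $e^2\le C\Theta$. Now (19) proves (6). ∎

## APPENDIX F: PROOF OF THEOREM 4

(a) Number the path $v_1,\dots,v_{2r}$ from its leaf, so that $d_{v_i}\le3$. Let $x$ be the normalized indicator of $\{v_1,\dots,v_r\}$.

We use $\lambda^{2K}\le(1+K(1-|\lambda|))^{-1}$. Bound the nonnegative eigenvalues by Proposition 1(b), and the negative ones by $L_+\succeq2I$. This gives

$$[S^{2K}]_{vv}\le d_v\Big(\frac1{\operatorname{vol}}+\frac1{\sqrt K}+\frac1{2K}\Big).$$

So $\|S^Kx\|^2\le r\max_{i\le r}[S^{2K}]_{v_iv_i}\le1/24$ if $C_0$ is large.

With probability at least $\frac12\min\{1,\epsilon_1r\}$, some edge $v_iv_{i+1}$ with $r\le i<2r$ is deleted. Let $y$ equal $\hat d_v^{1/2}$ on $\{v_1,\dots,v_i\}$ and zero elsewhere. Then $\hat Sy=y$, so $\|\hat S^Kx\|\ge y^Tx/\|y\|\ge1/\sqrt6$. On this event the squared error is at least $1/24$.

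(b) Let $x=1_N/\sqrt N$, so that $Sx=x$. For odd $K$, we have $1-\lambda^K\ge(1-\lambda)/2$ on $[-1,1]$. The mean squared error is therefore at least $\frac14\min_v\operatorname{Var}[(\hat S1_N)_v]$.

Given the edges at $v$, the mean of $(\hat S1_N)_v$ is $\varphi(\hat d_v)$, where

$$\varphi(y)=\frac1y+\gamma\,\frac{y-1}{\sqrt y},\qquad\gamma=\mathbb E\big(2+\operatorname{Bin}(d-2,p)\big)^{-1/2}\ge(2+pd)^{-1/2}.$$

If $C_0$ is large, then $\varphi'\ge1/(Cpd)$ on $\mathcal I=[pd/2,2pd]$.

Let $y,y'$ be independent copies of $\hat d_v$. Their variance is $s^2=\epsilon_1p(d-1)\le pd$, and their fourth central moment is at most $s^2+3s^4$. The event that one of them leaves $\mathcal I$ thus contributes at most $C(s^2+s^4)/(pd)^2\le s^2$ to $\mathbb E(y-y')^2=2s^2$. Hence

$$\operatorname{Var}[(\hat S1_N)_v]\ge\tfrac12\mathbb E\big(\varphi(y)-\varphi(y')\big)^2\ge\frac{s^2}{C(pd)^2}\ge\frac{\alpha}{Cd}.\qquad∎$$
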